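# Temperature and Size Thresholds for Estimating a Transition Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how cold and how large an observed lattice system must be for its equilibrium states to reveal a zero-temperature transition point to accuracy $\varepsilon$. The setting is that of Cai and Li: an unknown translation-invariant nearest-neighbour interaction between three-level spins in three dimensions, observed through copies of its Gibbs states on cubes. At inverse temperature $\beta=512/\varepsilon$, they showed that one side-length cap of order $1/\varepsilon$ forces exponentially many copies, while a larger one allows $O(\log^2(1/\varepsilon))$ copies. They left open the range $1\ll\beta\ll1/\varepsilon$ and the case of zero surface field.

We determine the minimax total spin count for every inverse temperature $\beta$ and every cap $R\ge2$, outside a constant-factor window. If $\min\{\beta,R\}\le1/(128\varepsilon)$, it is of order $e^{\Theta(\beta)}/(\beta\varepsilon)^2$. If $\min\{\beta,R\}\ge1024/\varepsilon$, it is $\Theta(\varepsilon^{-3})$. An exponential barrier therefore exists with no size cap at all: as the system is cooled, the cost climbs to $\exp(\Theta(1/\varepsilon))$ and then falls to $\Theta(\varepsilon^{-3})$. In the second regime, for $R\le e^{\beta/4}$, the optimal expected number of copies at success probability $9/10$ is $\frac9{10}\log_2(1/\varepsilon)+O(1)$. All results hold with or without the surface field.

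The lower bound uses a columnar phase that has the least energy near the transition but is suppressed by entropy at every field and size. A zero-free disc for the partition function bounds the information carried by one spin. The upper bound performs each step of a bisection with a single copy.

## 1 Introduction

We ask which finite equilibrium states contain usable information about a zero-temperature transition point. That point is defined by two limits, infinite size and zero temperature, and an observed Gibbs state has reached neither. Cai and Li [9] proved that falling short of the first limit can be exponentially expensive. We prove the same for the second, and show that the two obstructions set in at the same scale.

### 1.1 The learning problem

The unknown object is a bounded, translation-invariant, nearest-neighbour interaction on the cubic lattice. A field $\phi\in[0,1]$ multiplies a known on-site projector. The limiting ground-state density of this projector is at most $1/4$ below an unknown point $\theta$ and at least $3/4$ above it.

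The learner repeatedly names a field and a side length $L\le R$, and receives a fresh copy of the Gibbs state of that cube at a known inverse temperature $\beta$. Queries may be adaptive and measurements collective. The goal is to find $\theta$ within $\varepsilon$ with probability $9/10$. We write $\mathsf N^*_\beta(\varepsilon;R)$ for the minimax expected number of copies and $\mathsf V^*_\beta(\varepsilon;R)$ for the minimax expected total number of spins in them.

### 1.2 Results and their significance

The main theorem of [9] concerns $\beta=512/\varepsilon$ and a surface field of strength $1/16$. It gives a lower bound of $\frac45e^{52/\varepsilon}$ copies for $R=\lfloor1/(16\varepsilon)\rfloor$, and an upper bound of $O(\log^2(1/\varepsilon))$ copies when $R$ is a large multiple of $1/\varepsilon$. Our Theorem 3.1 lets both parameters vary:

$$
\mathsf V^*_\beta(\varepsilon;R)\asymp
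\begin{cases}
e^{\Theta(\beta)}\,(\beta\varepsilon)^{-2}, & \beta\le\dfrac1{128\varepsilon}\ \text{ or }\ R\le\dfrac1{16\varepsilon},\\[2mm]
\varepsilon^{-3}, & \beta\ge\dfrac{64}{\varepsilon}\ \text{ and }\ R\ge\dfrac{1024}{\varepsilon}.
\end{cases}
\tag{1}
$$

The upper bound in the first line is due to Cai and Li and uses only cubes of side one and two. Our lower bound shows that, in this whole region, larger cubes can improve only the constants in the exponent and prefactor.

The principal new case is $R=\infty$. For $\beta\ge1$, the uncapped lower bounds of [9] never exceed order $\varepsilon^{-3}$. By (1), the true cost is superpolynomial whenever $\log(1/\varepsilon)\ll\beta\le1/(128\varepsilon)$. It reaches $\exp(\Theta(1/\varepsilon))$ at the end of this range, and cooling by a further constant factor reduces it to $\Theta(\varepsilon^{-3})$. This answers the first question in [9, Section 8], up to the constant in the exponent.

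We also find the copy complexity up to an additive constant. In the second region of (1), provided $R\le e^{\beta/4}$,

$$
\tfrac9{10}\log_2\tfrac1\varepsilon-5\ \le\ \mathsf N^*_\beta(\varepsilon;R)\ \le\ \tfrac9{10}\log_2\tfrac1\varepsilon+1 .
\tag{2}
$$

With $\lceil\log_2(1/\varepsilon)\rceil$ copies and $O(\varepsilon^{-3})$ spins, the failure probability can be made as small as $e^{-1/\varepsilon^2}$. The learner measures single sites, runs in polynomial classical time, and handles noncommuting interactions.

Both (1) and (2) hold for every surface field between $0$ and $1/16$. This settles the zero-surface-field case of the second question in [9, Section 8].

### 1.3 Technical overview

**A columnar phase.** Call the local levels $A,B,C$. In our construction $A$ and $B$ are almost free spins, while the sites carrying $C$ form vertical rods. Each rod pays one unit of energy for its ends, and each of its sites asks for $A$ and $B$ at specified horizontal neighbours. Lowering the energy of $C$ by $7\varepsilon$ makes a periodic array of rods the ground state in a narrow interval of fields. This moves the transition by more than $2\varepsilon$. In a small cube, no rod is long enough to repay the cost of its ends.

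**Entropy.** In a large cube, long rods do lower the energy. However, a $C$ site pays the same field energy as a $B$ site, and it forces an $A$ beside it. If $p_A,p_B$ are the probabilities for a free spin, this costs a factor $p_Ap_B\le1/4$ per unit length, whatever the field. The energetic gain per unit length is only $e^{7\beta\varepsilon}$. For small $\beta\varepsilon$, rods therefore have density $O(e^{-\beta})$ in every cube. A polymer expansion gives a zero-free disc in the complex fugacity of $C$, and this yields relative entropy $O(\beta^2\varepsilon^2e^{-\beta})$ per spin.

**One copy per comparison.** The learner of [9] controls the mean of the order parameter and averages over copies. We control its whole distribution in one copy. Tilting a low-energy eigenvector by $e^{tM}$, where $M$ is the total order parameter, changes its energy density by only $O(t^2)$. The variational principle then bounds the moment generating function of $M$.

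### 1.4 Related work

The closest work is that of Cai and Li [9]. We use their model, their finite-size energy estimates and their small-cube learner. We also follow their strategy of making two instances differ only on a rarely occupied level, and of searching with overlapping intervals. In their ferromagnet that level is hidden by a surface energy, so it becomes visible once $L$ is of order $1/\varepsilon$. Related finite-size mechanisms were studied by Borgs and Kotecký [7] and by Bausch, Cubitt, Lucia, Perez-Garcia and Wolf [4].

Recovery of a Hamiltonian from its Gibbs state was shown to be sample efficient by Anshu, Arunachalam, Kuwahara and Soleimanifar [1], and time efficient by Bakshi, Liu, Moitra and Tang [3]. Yang [22] obtains a temperature dependence $e^{O(\beta)}$. Lower bounds from thermally suppressed levels appear in Haah, Kothari and Tang [15], Dong and Leng [11] and Farajollahpour [12]. Those bounds concern coefficients. Our perturbation must change the infinite-volume ground state and still be hidden at every field and size.

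Selection among low-energy phases by thermal fluctuations is a classical idea; see Villain, Bidaux, Carton and Conte [21] and Bricmont and Slawny [8]. Our zero-free argument applies the polymer method of Gruber and Kunz [13] and Kotecký and Preiss [17], in the inductive form of Bissacot, Fernández and Procacci [6].

Concentration of macroscopic quantum observables has been proved in one-phase regions [19, 20], in gapped ground states [18], and under clustering assumptions on coexisting phases [2]. The estimate we need uses only the phase promise, and its proof adapts the conjugation method of Combes and Thomas [10]. A prefactor equal to the success probability, as in (2), is familiar from noisy binary search; see Ben-Or and Hassidim [5] and Gu and Xu [14].

## 2 The Estimation Problem

This section recalls the model of [9], with the surface field as a parameter, and lists the results we take from that paper.

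### 2.1 Interactions and the transition point

Let $\Lambda_L=\{1,\dots,L\}^3$ and $n=L^3$. Each site carries $\mathbb C^3$ with basis $A,B,C$. Put $P=\operatorname{diag}(0,1,1)$ and $M=\sum_xP_x$. An instance consists of a one-site term $h_0$ and two-site terms $h_1,h_2,h_3$, all Hermitian, with algebraic entries and norm at most one. For a known rational $\kappa\in[0,1/16]$, its Hamiltonian is

$$
H_L(\phi)=\sum_{x}(h_0)_x+\sum_{i=1}^3\sum_{x,x+e_i\in\Lambda_L}(h_i)_{x,x+e_i}-\phi M+\kappa\sum_x n_{\rm ext}(x)\,|C\rangle\langle C|_x .
$$

Here $n_{\rm ext}(x)$ is the number of neighbours of $x$ outside the cube. Let $\rho^\beta_L(\phi)$ be the Gibbs state, with $\beta=\infty$ denoting the normalized ground-space projector. Put $m_L(\phi)=\operatorname{tr}(\rho^\infty_L(\phi)M)/n$.

**Definition 2.1 (The class $\mathcal C_\kappa$).** An instance lies in $\mathcal C_\kappa$ if there is $\theta\in[1/4,3/4]$ such that $m(\phi)=\lim_Lm_L(\phi)$ exists for every $\phi\in[0,1]\setminus\{\theta\}$, with $m(\phi)\le1/4$ for $\phi<\theta$ and $m(\phi)\ge3/4$ for $\phi>\theta$.

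The class $\mathcal C_*$ of [9] is $\mathcal C_{1/16}$. All our constants are independent of $\kappa$.

### 2.2 Queries and costs

Fix a known $\beta\in(0,\infty]$ and a cap $R\in\{2,3,\dots\}\cup\{\infty\}$. The accuracy $\varepsilon$ and any finite $\beta$ are rational. A query is a pair $(\phi,L)$ with $\phi\in[0,1]$ dyadic and $L\le R$, and its answer is an independent copy of $\rho^\beta_L(\phi)$. The learner applies arbitrary instance-independent instruments to the copies it holds, and chooses its queries classically. It must stop almost surely on every instance and output a rational $\widehat\theta\in[1/4,3/4]$. It *fails* if $|\widehat\theta-\theta|>\varepsilon$.

A run with queries $(\phi_t,L_t)$, $1\le t\le N$, uses $N$ copies and $V=\sum_tL_t^3$ spins. Among learners that fail with probability at most $1/10$ on every instance of $\mathcal C_\kappa$, let $\mathsf N^*_\beta(\varepsilon;R)$ and $\mathsf V^*_\beta(\varepsilon;R)$ be the infima of the worst-case values of $\mathbb E N$ and $\mathbb E V$.

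### 2.3 Three known facts

Let $E^0_L(\phi)$ be the least eigenvalue of $H_L(\phi)$.

**(F1)** [9, Appendices A.1 and B.1]. The limit $e(\phi)=\lim_LE^0_L(\phi)/n$ exists, and $|E^0_L(\phi)/n-e(\phi)|\le(3+6\kappa)/L\le4/L$.

**(F2)** [9, Appendix B.2]. The number $-m_L(\phi)$ is a supergradient of the concave function $E^0_L/n$. Hence $m_L(\phi)\to-e'(\phi)$ wherever $e$ is differentiable. For an instance of $\mathcal C_\kappa$, integration gives

$$
e(\theta)-e(\phi)\ge
\begin{cases}-\frac14(\theta-\phi),&\phi\le\theta,\\ \ \ \,\frac34(\phi-\theta),&\phi\ge\theta.\end{cases}
\tag{3}
$$

**(F3)** [9, Theorem 6.3 and the end of Section 7.2]. There are absolute constants $C_1,C_2$ with the following property. For finite $\beta$ and $\varepsilon\le1/16$, some learner fails with probability at most $1/10$ and uses at most $C_1e^{C_2\beta}(1+(\beta\varepsilon)^{-2})$ copies, all with $L\le2$. The cited theorem allows any known boundary term, and its constants involve only a bound on the norm of that term. The statement is therefore uniform in $\kappa$.

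## 3 Temperature, System Size and Sample Complexity

From now on $0<\varepsilon\le2^{-7}$ and $0\le\kappa\le1/16$.

**Theorem 3.1 (Temperature and size thresholds).** There is an absolute constant $C_0$ for which the following hold.

1. Suppose that $\beta\le1/(128\varepsilon)$ or $R\le1/(16\varepsilon)$. If $\beta$ is finite, then
$$
2^{-21}\,\frac{e^{\beta/4}}{(\beta\varepsilon)^2}\ \le\ \mathsf V^*_\beta(\varepsilon;R)\ \le\ C_0\,\frac{e^{C_0\beta}}{(\beta\varepsilon)^2}.
$$
If $\beta=\infty$, no learner meets the error requirement.

2. Suppose that $64/\varepsilon\le\beta\le\infty$ and $R\ge1024/\varepsilon$. Then
$$
2^{-16}\varepsilon^{-3}\le\mathsf V^*_\beta(\varepsilon;R)\le C_0\,\varepsilon^{-3},
\qquad
\mathsf N^*_\beta(\varepsilon;R)\le\tfrac9{10}\log_2\tfrac1\varepsilon+1 .
$$
If also $R\le e^{\beta/4}$, then $\mathsf N^*_\beta(\varepsilon;R)\ge\frac9{10}\log_2\frac1\varepsilon-5$.

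*Proof.* In part 1, the lower bound and the case $\beta=\infty$ are Theorem 7.2. The upper bound follows from (F3), since $V\le8N$ and $1+(\beta\varepsilon)^{-2}\le e^{2\beta}(\beta\varepsilon)^{-2}$.

In part 2, the lower bounds are Proposition 7.3 and Theorem 7.4, and Theorem 6.2 gives the upper bound on spins. For the upper bound on copies, output $1/2$ without any query with probability $1/10-\varepsilon$, and otherwise run the learner of Theorem 6.2. The failure probability is at most $1/10-\varepsilon+e^{-1/\varepsilon^2}\le1/10$. The expected number of copies is $(\frac9{10}+\varepsilon)\lceil\log_2(1/\varepsilon)\rceil\le\frac9{10}\log_2(1/\varepsilon)+1$. ∎

A constant-factor change in either parameter separates exponential from logarithmic copy complexity. The second statement below sharpens both halves of [9, Theorem 3.1].

**Corollary 3.2 (Two separations).**

1. For every finite $R\ge1024/\varepsilon$,
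$$
\mathsf N^*_{1/(128\varepsilon)}(\varepsilon;R)\ge\frac{e^{1/(512\varepsilon)}}{128R^3},
\qquad
\mathsf N^*_{64/\varepsilon}(\varepsilon;R)\le\tfrac9{10}\log_2\tfrac1\varepsilon+1 .
$$
2. At $\beta=512/\varepsilon$,
$$
\mathsf N^*_{\beta}\big(\varepsilon;\lfloor1/(16\varepsilon)\rfloor\big)\ge e^{159/\varepsilon},
\qquad
\mathsf N^*_{\beta}\big(\varepsilon;\lceil1024/\varepsilon\rceil\big)=\tfrac9{10}\log_2\tfrac1\varepsilon+O(1).
$$

*Proof.* For $R=\lfloor1/(16\varepsilon)\rfloor$ and $\beta=512/\varepsilon$, Lemmas 4.2 and 7.1 give $R^4e^{-160/\varepsilon}\,\mathbb E N\ge1/2$ on one instance. Since $2R^4\le e^{1/\varepsilon}$, the first bound in part 2 follows. The other claims follow from Theorem 3.1 and $V\le R^3N$. ∎

### 3.1 Interval search

The search in [9] uses margins proportional to the current interval and contracts it by $5/8$ per round. We use margins proportional to the number of remaining rounds. The search then takes only a constant number of rounds more than exact bisection.

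Put $K=\lceil\log_2(1/\varepsilon)\rceil$ and fix a dyadic $\gamma\in[\varepsilon/4,\varepsilon/3]$ with $O(K)$ bits. Start at $\phi_K=1/2$. For $j=K,K-1,\dots,1$, obtain a bit $Y_j$ at the field $\phi_j$, and let $\phi_{j-1}$ be the point of $[1/4,3/4]$ nearest to

$$
\phi_j+(-1)^{Y_j}\gamma\,(2^{j-1}+1).
$$

The output is $\phi_0$.

**Lemma 3.3 (Search invariant).** Suppose that $Y_j=0$ whenever $\phi_j\le\theta-j\gamma$, and $Y_j=1$ whenever $\phi_j\ge\theta+j\gamma$. Then $|\phi_0-\theta|\le\varepsilon$.

*Proof.* Let $w_j=\gamma(2^j+j+2)$. We show that $|\phi_j-\theta|\le w_j$ for all $j$. This holds for $j=K$ because $w_K\ge1/4$. If it holds for $j$ and $Y_j=1$, then $\theta\in[\phi_j-w_j,\phi_j+j\gamma]$. This interval has midpoint $\phi_j-\gamma(2^{j-1}+1)$ and half-length $w_{j-1}$. The case $Y_j=0$ is symmetric. Projection onto $[1/4,3/4]$ does not increase the distance to $\theta$. Finally $w_0=3\gamma\le\varepsilon$. ∎

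## 4 A Columnar Construction

We define two diagonal instances, indexed by $r\in\{0,7\varepsilon\}$. They do not depend on $\beta$, $R$ or $\kappa$. With $\Pi_{st}=|st\rangle\langle st|$, set

$$
\begin{aligned}
h_0&=\operatorname{diag}(-1,\,-\tfrac12,\,1-r), &
h_1&=2\varepsilon(\Pi_{AB}+\Pi_{BA})-\tfrac18(\Pi_{AC}+\Pi_{CA}),\\
h_2&=-\tfrac18(\Pi_{BC}+\Pi_{CB}), &
h_3&=-\Pi_{CC}.
\end{aligned}
\tag{4}
$$

All four norms are at most one, and $r<1/16$. We call these the *columnar instances*.

A *rod* is a nonempty interval of sites of $\Lambda_L$ in direction $e_3$. For a configuration $s\in\{A,B,C\}^{\Lambda_L}$, let $S$ be the set of sites carrying $C$, and let $N_A,N_B$ count the other two levels. Each $x\in S$ makes four *requests*: it asks for $A$ at $x\pm e_1$ and for $B$ at $x\pm e_2$. A request to a site outside the cube is unmet. We use the following quantities:

- $U(S)$ is the number of maximal rods in $S$.
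- $D(s)$ is the number of unmet requests.
- $X(s)$ is the number of edges in direction $e_1$ with one endpoint $A$ and the other $B$.
- $b(S)=\kappa\sum_{x\in S}n_{\rm ext}(x)\ge0$ is the surface energy.

Put $h=1/2-\phi$. After adding one to the energy of every site, the levels $A,B,C$ have on-site energies $0$, $h$ and $h-r+\frac32$. There are $|S|-U$ vertical $CC$ edges and $4|S|-D$ satisfied requests. Up to the additive constant $n$, the energy is therefore

$$
E_r(s)=h\,(N_B+|S|)-r|S|+U(S)+\tfrac18D(s)+2\varepsilon X(s)+b(S).
\tag{5}
$$

### 4.1 The limiting transition

**Lemma 4.1 (Ground-state phases).** Both columnar instances lie in $\mathcal C_\kappa$. Their transition points are $\theta_r=1/2-r/3$, which are more than $2\varepsilon$ apart.

*Proof.* We first show that, for every real $h$,

$$
\lim_{L\to\infty}\frac1n\min_sE_r(s)=\mu(h):=\min\Big\{0,\ h,\ \frac{3h-r}4\Big\}.
\tag{6}
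$$

The constant configurations $A$ and $B$ have energies $0$ and $hn$. For the third value, place $B$ where $x_2$ is odd, $C$ where $x_1$ and $x_2$ are both even, and $A$ elsewhere. Then $X=0$, while $U$, $D$ and $b$ are $O(L^2)$. The energy is $n(3h-r)/4+O(L^2)$.

For the lower bound, consider a unit square $Q$ of the cube spanned by $e_1,e_2$. Let $n_C$ and $n_+$ count its corners carrying $C$, and carrying $B$ or $C$, respectively. Let $D_Q$ and $X_Q$ be the contributions of its four edges to $D$ and $X$. Put

$$
E_Q=\tfrac14(h\,n_+-r\,n_C)+\tfrac1{16}D_Q+\varepsilon X_Q .
$$

Away from the boundary, a site lies in four such squares and a horizontal edge lies in two. Hence $E_r(s)\ge\sum_QE_Q-O(L^2)$, and it suffices to prove $E_Q\ge\mu(h)$.

If $n_C=0$, then $E_Q\ge\min\{0,h\}$. The same bound holds if $D_Q\ge1$, because $r<1/16$. In the remaining case some corner is $C$, its $e_1$-neighbour in $Q$ is $A$, and its $e_2$-neighbour is $B$. The fourth corner is an $e_1$-neighbour of that $B$, so it is not $C$. If it is $B$, then $E_Q=(3h-r)/4$. If it is $A$, then $X_Q=1$ and

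$$
E_Q=\frac{2h-r}4+\varepsilon=\frac23\cdot\frac{3h-r}4+\Big(\varepsilon-\frac r{12}\Big)\ge\min\Big\{0,\frac{3h-r}4\Big\}.
$$

This proves (6).

By (F2), $m_L(\phi)\to\mu'(h)$ wherever $\mu$ is differentiable. The limit is $0$ for $h>r/3$, is $3/4$ for $-r<h<r/3$, and is $1$ for $h<-r$.

When $r>0$, Definition 2.1 also requires a limit at $h=-r$. The requests in direction $+e_1$ go to distinct sites, so $|S|\le N_A+D$. At $h=-r$, (5) gives

$$
E_r(s)-hn\ \ge\ r(N_A-|S|)+U+\tfrac18D\ \ge\ U .
$$

The right side is positive if $S\ne\varnothing$. If $S=\varnothing$, the middle expression is $rN_A$. The constant configuration $B$ is thus the unique ground state, and $m_L=1$ for every $L$. ∎

The weak coupling $2\varepsilon X$ is there to make the fourth corner $B$. Without it, a phase of density $1/2$ would appear and violate the promise.

### 4.2 Small cubes

For an ordered pair of diagonal instances, let $\Delta(\phi,L)$ be the relative entropy of the state $\rho^\beta_L(\phi)$ of the first with respect to that of the second. In the columnar pair, the instance $r=0$ comes first. With $\mathcal Z_r=\sum_se^{-\beta E_r(s)}$, we have

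$$
\Delta(\phi,L)=\log\frac{\mathcal Z_{7\varepsilon}}{\mathcal Z_0}-7\beta\varepsilon\,\mathbb E_0|S| .
\tag{7}
$$

**Lemma 4.2 (Information in small cubes).** Let $L\le1/(16\varepsilon)$. At every field and every finite $\beta$, the columnar pair satisfies $\Delta(\phi,L)\le L^4e^{-5\beta/16}$. At $\beta=\infty$ it satisfies $\Delta(\phi,L)=0$.

*Proof.* Obtain $s'$ from $s$ by replacing every $C$ with $A$ if $h\ge0$, and with $B$ if $h<0$. The field term in (5) does not increase, and $X$ increases by at most $2|S|$. Since $|S|\le LU(S)$, both values of $r$ satisfy

$$
E_r(s)\ge E_r(s')+U(S)-11\varepsilon|S|\ge E_r(s')+\tfrac5{16}U(S).
$$

No ground configuration contains $C$, and $E_r$ does not depend on $r$ when $C$ is absent. The two ground states are therefore equal.

For fixed $S$, the map $s\mapsto s'$ is injective. A set is determined by its maximal rods, and the cube contains at most $L^4$ rods. Hence

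$$
\frac{\mathcal Z_{7\varepsilon}}{\mathcal Z_0}\le\sum_Se^{-5\beta U(S)/16}\le\big(1+e^{-5\beta/16}\big)^{L^4}.
$$

Substituting in (7) completes the proof. ∎

## 5 Entropy and Large Gibbs States

The next bound has no restriction on the side length.

**Theorem 5.1 (Information per spin).** If $24\le\beta\le1/(128\varepsilon)$, then at every field and every $L\ge1$ the columnar pair satisfies

$$
\Delta(\phi,L)\le900\,(\beta\varepsilon)^2e^{-\beta}L^3 .
$$

Fix such $\beta,\phi,L$ for this section, and note that $2\beta\varepsilon\le1/64$. Let $\sigma\in\{A,B\}^{\Lambda_L}$ have independent coordinates with probabilities

$$
p_A=\frac1{1+e^{-\beta h}},\qquad p_B=\frac{e^{-\beta h}}{1+e^{-\beta h}} .
$$

Write $\sigma^S$ for $\sigma$ overwritten by $C$ on $S$. For $z\in\mathbb C$ define

$$
Z(z)=\sum_{S\subseteq\Lambda_L}Z_S\,e^{z|S|},\qquad
Z_S=p_B^{|S|}e^{-\beta(U(S)+b(S))}\ \mathbb E_\sigma\Big[e^{-\beta D(\sigma^S)/8-2\beta\varepsilon X(\sigma^S)}\Big].
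\tag{8}
$$

Comparison with (5) shows that $Z(\beta r)=p_A^n\mathcal Z_r$. We bound $|Z|$ on the disc $|z|\le1/2$ and then show that $Z$ has no zero there.

### 5.1 The entropy cost of a rod

Let $D_+\le D$ count the unmet requests in direction $+e_1$. The sites $x+e_1$ with $x\in S$ are distinct, so $e^{-\beta D_+(\sigma^S)/8}$ is a product of $|S|$ independent factors. A factor has mean $p_A+p_Be^{-\beta/8}$ if $x+e_1\in\Lambda_L\setminus S$, and it equals $e^{-\beta/8}$ otherwise. Since $p_Ap_B\le1/4$ and $e^{-\beta/8}\le e^{-3}<1/20$,

$$
\big(e^{1/2}p_B\big)^{|S|}\ \mathbb E_\sigma e^{-\beta D_+(\sigma^S)/8}\le\Big(\tfrac3{10}e^{1/2}\Big)^{|S|}\le2^{-|S|}.
\tag{9}
$$

This estimate is uniform in the field.

**Lemma 5.2 (Growth on a disc).** For $|z|\le1/2$, we have $|Z(z)|\le Z(0)\exp(2ne^{-\beta})$.

*Proof.* Fix $S$ and put $T=S\cup(S+e_1)$. Let $X'(\sigma)$ be the contribution to $X(\sigma)$ of the edges with no endpoint in $T$. At most $3|S|$ edges in direction $e_1$ touch $T$, so

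$$
X(\sigma^S)\ge X'(\sigma)\ge X(\sigma)-3|S| .
$$

The variable $D_+(\sigma^S)$ depends only on coordinates in $T$, so it is independent of $X'(\sigma)$. Also $Z_\varnothing=\mathbb E_\sigma e^{-2\beta\varepsilon X(\sigma)}$. By (9),

$$
Z_Se^{|S|/2}\le e^{-\beta U(S)}\,2^{-|S|}\,\mathbb E_\sigma e^{-2\beta\varepsilon X'}
\le e^{-\beta U(S)}\big(\tfrac12e^{3/64}\big)^{|S|}Z_\varnothing
\le e^{-\beta U(S)}\big(\tfrac23\big)^{|S|}Z_\varnothing .
$$

There are at most $n$ rods of each length $\ell$. Summing over $S$ gives

$$
|Z(z)|\le Z(\tfrac12)\le Z_\varnothing\prod_{\ell\ge1}\Big(1+e^{-\beta}\big(\tfrac23\big)^\ell\Big)^n\le Z_\varnothing\exp(2ne^{-\beta}).
$$

Finally $Z_\varnothing\le Z(0)$. ∎

### 5.2 A zero-free disc

**Lemma 5.3 (Absence of zeros).** For $|z|\le1/2$, we have $Z(z)\ne0$.

*Proof.* We write $Z(z)$ as a polymer partition function, bound the polymer weights, and conclude by the induction of [6].

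*Polymers.* For an edge $f$ of the cube in direction $e_1$, let $\xi_f(\sigma)$ equal $e^{-2\beta\varepsilon}-1$ if $\sigma$ differs at its endpoints, and zero otherwise. Then $|\xi_f|\le1/64$, and $e^{-2\beta\varepsilon X(\sigma^S)}=\prod_{f\cap S=\varnothing}(1+\xi_f)$. Expanding this product gives $Z(z)=\sum w(S,F)$. The sum runs over pairs in which $F$ is a set of such edges, all disjoint from $S$, and

$$
w(S,F)=(e^zp_B)^{|S|}e^{-\beta(U(S)+b(S))}\ \mathbb E_\sigma\Big[e^{-\beta D(\sigma^S)/8}\prod_{f\in F}\xi_f\Big].
$$

A *piece* is a rod or an edge in direction $e_1$. The *support* of an edge is its pair of endpoints. The support of a rod of length $\ell$ consists of the rod and its neighbours in the cube, and has at most $5\ell+2$ sites. We write $|p|$ for the size of the support of a piece $p$, and $p\ni x$ if that support contains $x$. Two pieces are *adjacent* if their supports meet.

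The pieces of a pair $(S,F)$ are the maximal rods of $S$ and the edges in $F$. A *polymer* $\Gamma$ is a pair whose pieces form a nonempty connected set under adjacency. Its support $\overline\Gamma$ is the union of their supports.

Every pair splits uniquely into polymers with disjoint supports. Conversely, polymers with disjoint supports combine into a pair with exactly those components, because no rods merge and no edge meets a rod. The unmet requests of a rod depend only on $\sigma$ in its support and on rods of the same polymer. By independence, $w$ is multiplicative over polymers.

For $\Omega\subseteq\Lambda_L$, let $\Xi_\Omega$ be the sum of $\prod w(\Gamma)$ over families of polymers with disjoint supports contained in $\Omega$. Then $Z(z)=\Xi_{\Lambda_L}$.

*Weights.* Give a rod of length $\ell$ the activity $v=e^{-\beta}2^{-\ell}$, and give an edge the activity $v=1/64$. By (9), $|w(\Gamma)|$ is at most the product of the activities of its pieces.

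Put $\alpha=1/20$. A site lies in the supports of at most two edges and at most $5\ell+2$ rods of length $\ell$. Using $e^{1/2}/2<5/6$, we obtain for every site $x$

$$
\sum_{p\ni x}v(p)e^{2\alpha|p|}
\le e^{1/5}\Big(\frac1{32}+e^{-\beta}\sum_{\ell\ge1}(5\ell+2)\big(\tfrac56\big)^\ell\Big)
=e^{1/5}\Big(\frac1{32}+160e^{-\beta}\Big)\le\alpha .
\tag{10}
$$

Let $T_k(p)$ be the sum of $\prod_{p'}v(p')e^{\alpha|p'|}$ over connected sets of at most $k$ pieces that contain $p$, so that $T_0(p)=0$. We claim that $T_k(p)\le v(p)e^{2\alpha|p|}$ for all $k$. After $p$ is removed from such a set, each remaining component contains a piece adjacent to $p$, and different components contain different such pieces. By induction and (10),

$$
T_k(p)\le v(p)e^{\alpha|p|}\prod_{p'\text{ adjacent to }p}\big(1+T_{k-1}(p')\big)\le v(p)e^{\alpha|p|}\,e^{\alpha|p|}.
$$

This proves the claim. A second use of (10) yields

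$$
\sum_{\Gamma:\,x\in\overline\Gamma}|w(\Gamma)|\,e^{\alpha|\overline\Gamma|}\le\sum_{p\ni x}\sup_kT_k(p)\le\alpha .
\tag{11}
$$

*Induction.* We have $\Xi_\varnothing=1$. We show by induction on $|\Omega|$ that $|\Xi_\Omega|\ge e^{-\alpha}|\Xi_{\Omega\setminus\{x\}}|>0$ for every $x\in\Omega$. Separating the polymer that covers $x$, if there is one, gives

$$
\Xi_\Omega=\Xi_{\Omega\setminus\{x\}}+\sum_{\Gamma:\,x\in\overline\Gamma\subseteq\Omega}w(\Gamma)\,\Xi_{\Omega\setminus\overline\Gamma}.
$$

The induction hypothesis gives $|\Xi_{\Omega\setminus\overline\Gamma}|\le e^{\alpha(|\overline\Gamma|-1)}|\Xi_{\Omega\setminus\{x\}}|$. By (11),

$$
|\Xi_\Omega|\ge(1-\alpha e^{-\alpha})\,|\Xi_{\Omega\setminus\{x\}}|\ge e^{-\alpha}\,|\Xi_{\Omega\setminus\{x\}}| .
$$

Taking $\Omega=\Lambda_L$ proves the lemma. ∎

### 5.3 The relative entropy

*Proof of Theorem 5.1.* By Lemma 5.3, the function $G(z)=\log(Z(z)/Z(0))=\sum_{k\ge1}g_kz^k$ is holomorphic on a neighbourhood of the disc $|z|\le1/2$. By Lemma 5.2, $\operatorname{Re}G\le a:=2ne^{-\beta}$ on that disc. The function $a-\operatorname{Re}G$ is nonnegative on the boundary circle and has mean $a$ there. We therefore have Carathéodory's bound

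$$
2^{-k}|g_k|=\Big|\frac1\pi\int_0^{2\pi}\Big(a-\operatorname{Re}G\big(\tfrac12e^{i\tau}\big)\Big)e^{-ik\tau}\,d\tau\Big|\le2a\qquad(k\ge1).
$$

By (8), $g_1=\mathbb E_0|S|$. Put $z_1=7\beta\varepsilon\le7/128$. The linear term cancels in (7), leaving

$$
\Delta(\phi,L)=\sum_{k\ge2}g_kz_1^k\le4ne^{-\beta}\,\frac{(2z_1)^2}{1-2z_1}\le900\,(\beta\varepsilon)^2e^{-\beta}n .\qquad∎
$$

## 6 Estimation at Low Temperature

In this section the instance is an arbitrary member of $\mathcal C_\kappa$. Its terms need not commute with each other or with $M$. Measuring $\{P,I-P\}$ at every site and adding the outcomes is a measurement of $M$. Let $Y=1$ if the total is at least $n/2$, and $Y=0$ otherwise.

### 6.1 A comparison from one copy

**Lemma 6.1 (One-copy comparison).** Let $0<g\le1$. Suppose that $|\phi-\theta|\ge g$, $16/g\le\beta\le\infty$ and $L\ge256/g$. Then, in the state $\rho^\beta_L(\phi)$,

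$$
\Pr\big\{Y\ne\mathbf 1_{\{\phi>\theta\}}\big\}\le2\exp\big(-\sqrt g\,L^3/128\big).
$$

*Proof.* Put $W=M$ if $\phi<\theta$, and $W=nI-M$ if $\phi>\theta$. A wrong answer implies that the measured value of $W$ is at least $n/2$. Write $H=H_L(\phi)$ and $E^0=E^0_L(\phi)$. Since $H=H_L(\theta)+(\theta-\phi)M$, (F1) and (3) give in both cases the operator inequality

$$
H\ \ge\ \Big(E^0-\frac{8n}L\Big)I+|\theta-\phi|\Big(W-\frac n4I\Big).
\tag{12}
$$

The eigenvectors of $H$ with energy above $E^0+2n/\beta$ have total weight at most $(3e^{-2})^n\le e^{-n/2}$ in $\rho^\beta_L(\phi)$. For $\beta=\infty$ their weight is zero. It remains to treat a unit eigenvector $\psi$ with energy $E\le E^0+2n/\beta$.

For $0\le t\le t_0:=\sqrt g/16$, let $\psi_t=e^{tW}\psi$, and let $\langle\cdot\rangle_t$ denote expectation in $\psi_t/\|\psi_t\|$. We have $e^{tW}He^{-tW}\psi_t=E\psi_t$. Taking the real part of the inner product with $\psi_t$ gives

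$$
\langle H^{(t)}\rangle_t=E,\qquad
H^{(t)}:=\tfrac12\big(e^{tW}He^{-tW}+e^{-tW}He^{tW}\big)=\sum_{k\ge0}\frac{t^{2k}}{(2k)!}\operatorname{ad}_W^{2k}(H),
$$

where $\operatorname{ad}_W=[W,\cdot\,]$. The field and surface terms commute with $W$. The map $\operatorname{ad}_W$ preserves the support of an operator. On operators supported on $j$ sites it has norm at most $j$, because $\|P-\frac12I\|=\frac12$. Using $\cosh x-1\le0.6x^2$ for $|x|\le1$, we get

$$
\|H^{(t)}-H\|\le n(\cosh t-1)+3n(\cosh2t-1)\le8nt^2 .
$$

Thus $\langle H\rangle_t\le E^0+2n/\beta+8nt^2$. Inserting this in (12) gives

$$
|\theta-\phi|\Big(\langle W\rangle_t-\frac n4\Big)\le n\Big(\frac2\beta+\frac8L+8t^2\Big)\le ng\Big(\frac18+\frac1{32}+\frac1{32}\Big),
$$

so $\langle W\rangle_t\le7n/16$.

Since $\frac{d}{dt}\log\|\psi_t\|^2=2\langle W\rangle_t$, integration gives $\langle\psi|e^{2t_0W}|\psi\rangle\le e^{7t_0n/8}$. By Markov's inequality, the probability of $W\ge n/2$ in the state $\psi$ is at most $e^{-t_0n/8}=\exp(-\sqrt g\,n/128)$. Averaging over the low-energy eigenvectors and adding $e^{-n/2}$ proves the lemma. ∎

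### 6.2 The learner

**Theorem 6.2 (One copy per bit).** Let $64/\varepsilon\le\beta\le\infty$. There is a learner on $\mathcal C_\kappa$ that uses $\lceil\log_2(1/\varepsilon)\rceil$ copies, side lengths at most $\lceil1024/\varepsilon\rceil$ and $O(\varepsilon^{-3})$ spins, and fails with probability at most $e^{-1/\varepsilon^2}$. It uses single-site measurements. Apart from adding up their outcomes, its classical time is polynomial in the bit length of $\varepsilon$.

*Proof.* Run the search of Section 3.1. In round $j$, request one copy at field $\phi_j$ and side length $L_j=\lceil256/(j\gamma)\rceil$, and let $Y_j$ be the bit defined above. All fields are dyadic with $O(K)$ bits.

We have $\varepsilon/4\le j\gamma\le K\varepsilon\le1$, so Lemma 6.1 applies with $g=j\gamma$. Conditional on the past, round $j$ violates the hypothesis of Lemma 3.3 with probability at most

$$
2\exp\big(-2^{17}(j\gamma)^{-5/2}\big)\le2\exp\big(-2^{17}(K\varepsilon)^{-5/2}\big)\le2\exp\big(-2^{12}\varepsilon^{-2}\big).
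$$

The last step uses $\varepsilon^{-1/2}\ge2^{(K-1)/2}\ge K^{5/2}/32$. A union bound over the $K$ rounds gives the stated failure probability.

The largest side length is $L_1\le\lceil1024/\varepsilon\rceil$. Since $L_j\le257/(j\gamma)$, the spin count is at most $(1028/\varepsilon)^3\sum_{j\ge1}j^{-3}$. ∎

## 7 Information Bounds for Adaptive Learners

Every instance in this section is diagonal. A copy can then be produced by sampling a configuration and preparing the corresponding basis vector. The *extended transcript* of a run lists these configurations together with all classical data of the learner. Given the extended transcript so far, the state of the learner's quantum memory does not depend on the instance.

### 7.1 Total spin count

The following is the stopped likelihood argument of Kaufmann, Cappé and Garivier [16], as used in [9, Theorem 7.1].

**Lemma 7.1 (Accumulated information).** Consider two diagonal instances whose transition points are more than $2\varepsilon$ apart. Suppose that a learner stops almost surely and fails with probability at most $1/4$ on each. Then, under the first instance,

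$$
\mathbb E\sum_{t=1}^N\Delta(\phi_t,L_t)\ge\frac12 .
$$

*Proof.* Truncate the extended transcript just before query $T+1$ is answered. The learner's outcomes and decisions have the same conditional laws under both instances. By the chain rule, the relative entropy between the two truncated transcripts is $\mathbb E\sum_{t\le\min\{N,T\}}\Delta(\phi_t,L_t)$.

Consider the event that $N\le T$ and $\widehat\theta$ is within $\varepsilon$ of the first transition point. As $T\to\infty$, its probability tends to at least $3/4$ under the first instance and to at most $1/4$ under the second. Pinsker's inequality and monotone convergence give the bound $2(1/2)^2$. ∎

**Theorem 7.2 (Warm or small systems).** Suppose that $\beta\le1/(128\varepsilon)$ or $R\le1/(16\varepsilon)$. For finite $\beta$, we have $\mathsf V^*_\beta(\varepsilon;R)\ge2^{-21}e^{\beta/4}(\beta\varepsilon)^{-2}$. For $\beta=\infty$, no learner fails with probability at most $1/10$ on all of $\mathcal C_\kappa$.

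*Proof.* If $\beta=\infty$, then $R\le1/(16\varepsilon)$. Lemma 4.2 gives $\Delta=0$ at every allowed query, so a correct learner would contradict Lemma 7.1.

For finite $\beta$, by Lemma 7.1 it suffices to find two diagonal instances, with transition points more than $2\varepsilon$ apart, such that every allowed query satisfies

$$
\Delta(\phi,L)\le2^{20}(\beta\varepsilon)^2e^{-\beta/4}L^3 .
\tag{13}
$$

*Case $\beta\le24$.* We use free spins, as in [9, Section 7.1]. Take $h_0=\theta P$ and $h_1=h_2=h_3=0$, with $\theta\in\{1/2,\,1/2+3\varepsilon\}$. The order parameter jumps from zero to one at $\theta$. The second derivative of the log-partition function in $\theta$ is $\beta^2\operatorname{Var}(M)\le\beta^2n/4$. Taylor's theorem gives $\Delta\le\frac98(\beta\varepsilon)^2n$. This implies (13), since $e^{\beta/4}\le e^6$.

*Case $24<\beta\le1/(128\varepsilon)$.* Theorem 5.1 gives (13) for the columnar pair.

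*Case $\beta>\max\{24,\,1/(128\varepsilon)\}$.* Now $L\le R\le1/(16\varepsilon)<8\beta$. Hence $Le^{-\beta/16}\le128/e<2^6$. Also $1\le2^{14}(\beta\varepsilon)^2$. Lemma 4.2 therefore gives (13) for the columnar pair. ∎

The next proposition extends the lower bound of [9, Theorem 5.4] to all $\kappa\in[0,1/16]$ and to $\beta\ge64/\varepsilon$.

**Proposition 7.3 (Cold systems).** If $64/\varepsilon\le\beta\le\infty$, then $\mathsf V^*_\beta(\varepsilon;R)\ge2^{-16}\varepsilon^{-3}$ for every $R$.

*Proof.* Suppose that a correct learner has $\mathbb EV\le2^{-16}\varepsilon^{-3}$ on both columnar instances. A query with $L>1/(16\varepsilon)$ costs more than $2^{-12}\varepsilon^{-3}$ spins, so such a query occurs with probability at most $1/16$. Modify the learner to output $1/2$ instead of making it. The modified learner fails with probability at most $1/10+1/16<1/4$ on each instance. Lemmas 7.1 and 4.2 give

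$$
\frac12\le\frac{e^{-5\beta/16}}{16\varepsilon}\,\mathbb EV\le2^{-20}\varepsilon^{-4}e^{-20/\varepsilon},
$$

which is false. ∎

### 7.2 Number of copies

A cold ferromagnet almost always returns one of two configurations. Each copy then supplies at most one bit.

**Theorem 7.4 (Copy lower bound).** If $64/\varepsilon\le\beta\le\infty$ and $R\le e^{\beta/4}$, then $\mathsf N^*_\beta(\varepsilon;R)\ge\frac9{10}\log_2(1/\varepsilon)-5$.

*Proof.* Let $J=\lfloor\log_2(1/(6\varepsilon))\rfloor$ and $\theta_j=1/4+3\varepsilon j$ for $0\le j<2^J$. These points lie in $[1/4,3/4]$. Instance $j$ has

$$
h_0=\operatorname{diag}(0,\theta_j,\theta_j+\tfrac14),\qquad h_1=h_2=h_3=I-\Pi_{AA}-\Pi_{BB}-\Pi_{CC}.
$$

Its unique ground configuration is the constant $A$ for $\phi<\theta_j$ and the constant $B$ for $\phi>\theta_j$. It therefore lies in $\mathcal C_\kappa$, with transition point $\theta_j$.

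Call the two constant configurations $A$ and $B$ *regular*, and measure energy from the lower of the two. The constant configuration $C$ has energy at least $1/4$. Fix a rooted spanning tree of the cube. There are $3\binom{n-1}k2^k$ configurations with exactly $k$ disagreeing tree edges, and each has energy at least $k$. Since $n\le e^{3\beta/4}$, any allowed query returns an irregular configuration with probability at most

$$
e^{-\beta/4}+3\big[(1+2e^{-\beta})^{n-1}-1\big]\le e^{-\beta/4}+12ne^{-\beta}\le13e^{-\beta/4}=:\eta .
$$

For $\beta=\infty$ this probability is $\eta=0$.

Fix a correct learner and an integer $k\ge0$. Let $\mathcal E_j$ be the event that $N\le k$ and $|\widehat\theta-\theta_j|\le\varepsilon$. These events are disjoint. For $y\in\{A,B\}^k$, let $\nu_y$ be the law of the run in which query $t$ is answered by the constant configuration $y_t$. That run is halted if it makes a query numbered $k+1$.

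Under instance $j$, consider the runs whose answers are regular and spell a prefix of $y$. On these runs, the transcript law has density at most one with respect to $\nu_y$, because the density is a product of configuration probabilities. Hence

$$
\Pr\nolimits_j(\mathcal E_j)\le k\eta+\sum_{y\in\{A,B\}^k}\nu_y(\mathcal E_j).
$$

Correctness gives $\Pr_j(N>k)\ge\frac9{10}-\Pr_j(\mathcal E_j)$. Averaging over $j$ and using $\sum_j\nu_y(\mathcal E_j)\le1$, we obtain

$$
2^{-J}\sum_j\Pr\nolimits_j(N>k)\ge\tfrac9{10}-k\eta-2^{k-J}.
$$

Summing over $0\le k<J$ shows that some instance has $\mathbb EN\ge\frac9{10}J-1-J^2\eta$. The theorem follows from $J\ge\log_2(1/\varepsilon)-3.6$ and $J^2\eta\le13\varepsilon^{-2}e^{-16/\varepsilon}\le1/2$. ∎

## 8 Discussion

Theorem 3.1 identifies $1/\min\{\beta,R\}$ as the resolution of an equilibrium experiment. At coarser accuracies, the order parameter locates the transition at a rate of one bit per copy. At finer accuracies, the relevant ground-state phase may be absent from every available state, either because its rods are too short or because they cost too much entropy. The learner must then estimate the energy of rare excitations, at a cost of order $e^{\Theta(\beta)}(\beta\varepsilon)^{-2}$ spins.

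Three questions remain. First, our two regions are separated by constant factors, and the constants in the exponents of part 1 do not match. We do not know whether the thresholds in $\beta\varepsilon$ and $R\varepsilon$ are sharp. Second, the columnar phase has order parameter exactly $3/4$, which Definition 2.1 permits. A promise with a larger jump would require a different pattern. Third, the lower bounds use the ends of the rods. On a torus a rod can close on itself, so the periodic case of the question of Cai and Li is still open.
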